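\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lb}{\bar\lambda}
\newcommand{\tx}{\tilde x}
\newcommand{\ep}{\epsilon}

\begin{document}

\title{The Signal Bound Disturbance Attenuation Regulator with Gaussian Noise: The Value of Online Reoptimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks what is gained by reoptimizing the Lagrange multiplier online in the signal bound disturbance attenuation regulator (SiDAR) of Mannini and Rawlings. Without noise, a frozen multiplier already attains the optimal worst case cost. We add nondegenerate Gaussian process noise, impose the disturbance budget $\alpha=\beta N$ on every sample path of length $N$, and let the controller measure the remaining budget. The system is stabilizable, the disturbance is matched, and the weights are positive definite.

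For budget rates $\beta$ between zero and a critical value $\beta_c$, the optimal worst case expected cost is $\bar VN-\kappa\log N+O(1)$, and online reoptimization attains it up to $O(1)$. The best affine state feedback, with arbitrary memory, has cost $\bar VN-\hat\kappa\log N+O(1)$. Both coefficients are explicit, and $0<\hat\kappa<\kappa$ throughout this range. Affine policies that also measure past disturbances still lose a positive multiple of $\log N$. For $\beta>\beta_c$, under a nondegeneracy condition, linear $H_\infty$ feedback is optimal up to $O(1)$.
\end{abstract}

\section{Introduction}

The signal bound disturbance attenuation regulator (SiDAR) is the linear quadratic game in which the disturbance has a fixed energy budget. Nonzero initial states were studied by Didinsky and Ba\c{s}ar \cite{db}; see also \cite{bb}. Mannini and Rawlings \cite{mr} give a recursive solution. At each stage their controller measures the state and the remaining budget, solves a scalar convex program for a multiplier, and applies the corresponding Riccati gain. They emphasize that the program has to be solved again whenever the state leaves its predicted path.

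How much does this repeated optimization save? In the deterministic game it does not improve the worst case cost from the initial state, since the linear policy obtained by freezing the first multiplier is already optimal (Remark~\ref{rem:det}). The question becomes substantial when the state is also driven by noise that neither player chooses. The energy used by the worst disturbance is then random, and the disturbance must keep correcting its rate of spending to meet the budget. A controller that watches the budget can anticipate these corrections.

Problems with both noise and an adversary have a long history. Doyle, Zhou, Glover, and Bodenheimer \cite{dzgb} bound the average power of the adversary, and Petersen, James, and Dupuis \cite{pjd} bound a relative entropy. The closest model is that of Lee, Zhang, Hassani, and Matni \cite{lzhm}, who treat the long run average cost under an average power bound. In these works the bound is an average, and the controllers are linear. The average cost is the leading coefficient $\bar V$ below. It does not distinguish a reoptimized multiplier from a frozen one.

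Budgets that hold on every path are central in online resource allocation. Logarithmic losses appear there in work of Lueker \cite{lueker}, Jasin \cite{jasin}, and Bray \cite{bray}, and Gnedin and Seksenbayev \cite{gs} find an exact logarithmic coefficient for a selection problem. Wang and Wang \cite{ww} show for a pricing problem that reoptimization is within a constant of optimal, while the deterministic relaxation is off by a logarithm. We borrow from this literature the idea that the reoptimized spending rate is nearly a martingale, with a loss of order $1/t$ when $t$ stages remain. Those problems have one decision maker. Here the budget belongs to an opponent, who can manipulate both the state and the controller's multiplier.

Under Assumptions~\ref{a1}--\ref{a3}, and for budget rates $0<\beta<\beta_c$, we prove that:
\begin{itemize}
\item the optimal cost is $\bar VN-\kappa\log N+O(1)$, and the algorithm of \cite{mr}, with one added trace term, is within a constant of optimal for all $N$
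\item the best affine state feedback has cost $\bar VN-\hat\kappa\log N+O(1)$ with $\hat\kappa<\kappa$, and a frozen multiplier attains this cost up to a constant
\item every policy whose gain on the current state is fixed in advance loses a positive multiple of $\log N$, however it uses earlier data
\end{itemize}

Section~\ref{sec:setup} defines the game, and Section~\ref{sec:sol} states these results. Section~\ref{sec:reg} treats $\beta>\beta_c$ under an additional condition. An example and a summary follow in Sections~\ref{sec:ex} and~\ref{sec:sum}, and the proofs are in the appendix.

\textit{Notation:} A prime denotes transposition and a dot denotes differentiation with respect to $\lambda$. We write $|\cdot|$ for the two-norm and its induced norm, $\mathcal R(\cdot)$ for the range, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The number of remaining stages is $t_k:=N-k$. The constants $c,C>0$ and $\rho\in(0,1)$, and those in $O(\cdot)$, may change from line to line. They depend on the system, the weights, $\Sigma$, $\beta$, and $x_0$, but not on $N$, $k$, or the policies.

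\section{Noisy SiDAR Set Up}\label{sec:setup}

Consider the system and budget dynamics
\[
x_{k+1}=Ax_k+Bu_k+Gw_k+e_k \qquad b_{k+1}=b_k-|w_k|^2 \qquad b_0=\alpha=\beta N
\]
with fixed initial state $x_0$ and objective function
\[
V=\sum_{k=0}^{N-1}\ell(x_k,u_k)+x_N'P_fx_N \qquad \ell(x,u)=x'Qx+u'Ru
\]
We omit the constant normalization $1/(2\alpha)$ used in \cite{mr}.

\begin{assumption}\label{a1}
$(A,B)$ is stabilizable and $Q,R,P_f\succ0$.
\end{assumption}
\begin{assumption}\label{a2}
$G\ne0$ and $\mathcal R(G)\subseteq\mathcal R(B)$.
\end{assumption}
\begin{assumption}\label{a3}
The $e_k$ are independent zero mean Gaussian vectors with covariance $\Sigma\succ0$.
\end{assumption}

The first two assumptions amount to Assumptions 1--4 of \cite{mr}. A control policy $\pi$ selects $u_k$ as a Borel function of $x_0,\dots,x_k$ and $w_0,\dots,w_{k-1}$. A disturbance policy selects $w_k$ from the same data and $u_k$, subject to $|w_k|^2\le b_k$ on every path. The noise $e_k$ is drawn afterwards. Define
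\[
W_N(\pi):=\sup_{\text{disturbance policies}}\E V \qquad V_N^*:=\inf_\pi W_N(\pi)
\]

\subsection{Dynamic Programming}

Starting from $\Pi_N=P_f$, define the following functions of $\lambda$:
\begin{gather}
D_k:=\lambda I-G'\Pi_{k+1}G \qquad
M_k:=\begin{bmatrix}R+B'\Pi_{k+1}B&B'\Pi_{k+1}G\\G'\Pi_{k+1}B&-D_k\end{bmatrix}\nonumber\\
\begin{bmatrix}K_k\\J_k\end{bmatrix}:=-M_k^{-1}\begin{bmatrix}B'\\G'\end{bmatrix}\Pi_{k+1}A
\qquad F_k:=A+BK_k+GJ_k\nonumber\\
\Pi_k:=Q+A'\Pi_{k+1}F_k \qquad Y_k:=-\dot\Pi_k\label{eq:ric}
\end{gather}
We use two facts from \cite[Propositions 7 and 24]{mr}. First, $M_k$ is nonsingular whenever $\Pi_{k+1}\succeq0$, $\lambda>0$, and $D_k\succeq0$. Second, there are bounds $0<\lambda_N\le\dots\le\lambda_1$ such that $D_j\succeq0$ for all $j\ge k$ exactly when $\lambda\ge\lambda_{k+1}$. On that interval $\Pi_k$ is convex and nonincreasing in $\lambda$, and $x'\Pi_kx$ is the minmax value of the noise free tail cost minus $\lambda\sum_{j\ge k}|w_j|^2$. In particular, $\Pi_k\succeq Q$ for $k<N$.

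With $y=Ax+Bu+Gw$, completing the square gives
\begin{equation}\label{eq:sq}
\ell(x,u)+y'\Pi_{k+1}y-\lambda|w|^2=x'\Pi_kx+
\begin{bmatrix}u-K_kx\\w-J_kx\end{bmatrix}'M_k\begin{bmatrix}u-K_kx\\w-J_kx\end{bmatrix}
\end{equation}
The noise adds a trace term to the scalar program of \cite{mr}, which becomes
\begin{equation}\label{eq:L}
\min_{\lambda\ge\lambda_{k+1}}L_k(\lambda)\qquad
L_k(\lambda):=x_k'\Pi_k(\lambda)x_k+\sum_{j=k+1}^N\Tr(\Pi_j(\lambda)\Sigma)+\lambda b_k
\end{equation}
Let $\mu_k$ be its smallest minimizer. If $b_k=0$, set $\mu_k=\infty$. The matrices then take their LQR limits, $J_k=0$, and $\infty\cdot0$ is read as zero.

\begin{remark}[No noise]\label{rem:det}
If $\Sigma=0$, summing \eqref{eq:sq} shows that $u_k=K_k(\mu_0)x_k$ guarantees $V\le L_0(\mu_0)$. This is the optimal cost given in \cite[Proposition 7]{mr}.
\end{remark}

\section{Noisy SiDAR Solution}\label{sec:sol}

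\subsection{Steady-state Quantities}

Let $\lambda_\infty$ be the supremum of $\lambda_1$ over all horizons. Proposition~\ref{prop:ss} supplies the limits in which the results are expressed.

\begin{proposition}[Steady state]\label{prop:ss}
Let Assumptions \ref{a1}--\ref{a3} hold. Then $\lambda_\infty<\infty$, and:
\begin{enumerate}
\item Near each $\lambda>\lambda_\infty$, the matrices in \eqref{eq:ric} and their derivatives of any fixed order converge uniformly, and geometrically in $t_k$. The limits $\Pi,Y,K,J,F,D$ are analytic, $F$ is Schur stable, and $D\succ0$.
\item The function $h(\lambda):=\Tr(\Pi(\lambda)\Sigma)$ satisfies $\ddot h\ge-2\dot h/\lambda\ge0$, and $\dot h\to0$ as $\lambda\to\infty$.
\item Let $\beta_c:=\lim_{\lambda\downarrow\lambda_\infty}-\dot h(\lambda)\in[0,\infty]$. For $0<\beta<\beta_c$ there is a unique $\lb>\lambda_\infty$ with $-\dot h(\lb)=\beta$. If $A$ is nonsingular, then $\beta_c>0$.
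\end{enumerate}
\end{proposition}

\noindent\textbf{Proof sketch.} A partial fraction expansion bounds $\Pi_k$ and $Y_k$, and $\Pi_k+\lambda Y_k$ is a Lyapunov matrix for $F_k$. See Section~\ref{sec:proofs}.

\medskip
For $0<\beta<\beta_c$, evaluate all limits at $\lb$. Let $X$ solve $X=FXF'+\Sigma$, and define
\begin{gather}
\bar V:=h+\beta\lb \qquad H:=R+B'\Pi B+B'\Pi GD^{-1}G'\Pi B\nonumber\\
\sigma^2:=4\Tr(Y\Sigma YFXF')+2\Tr(Y\Sigma Y\Sigma)\nonumber\\
\kappa:=\frac{\sigma^2}{2\ddot h}\qquad
\hat\kappa:=\frac{\sigma^2}{2\ddot h+4\Tr(\dot K'H\dot KX)}\label{eq:kappa}
\end{gather}
Both $\sigma^2$ and $\ddot h$ are positive, because $\Tr(Y\Sigma)=\beta>0$.

\subsection{Optimal Cost and Implementation}

\begin{algorithm}[h]
\caption{Online reoptimization with process noise}\label{alg}
\begin{algorithmic}[1]
\For{$k=0,\dots,N-1$}
\State Read $(x_k,b_k)$ and compute $\mu_k$ from \eqref{eq:L}
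\State Apply $u_k=K_k(\mu_k)x_k$
\EndFor
\end{algorithmic}
\end{algorithm}

Theorem~\ref{thm:main} determines the optimal cost up to a bounded term and shows that Algorithm~\ref{alg} attains it to the same accuracy.

\begin{theorem}[Optimal cost]\label{thm:main}
Let Assumptions \ref{a1}--\ref{a3} hold, let $0<\beta<\beta_c$, and let $\pi^{\rm re}$ be the policy of Algorithm~\ref{alg}. Then
\[
V_N^*=\bar VN-\kappa\log N+O(1)\qquad W_N(\pi^{\rm re})\le V_N^*+C
\]
\end{theorem}

\noindent\textbf{Proof sketch.} The noise perturbs $\dot L_k$ by an amount whose variance is about $\sigma^2$, while $\ddot L_k\approx t_k\ddot h$. Reoptimizing therefore lowers the cost bound by about $\kappa/t_k$. A disturbance that gives up $\Delta$ by departing from $J_k(\mu_k)x_k$ can reduce the total saving by only $O(1+\sqrt\Delta)$. For the lower bound, the disturbance simulates the reoptimized play using the actual noise and ignores the controller. See Section~\ref{sec:proofs}.

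\subsection{Linear Policies}

Let $\mathcal A_N$ be the set of policies
\begin{equation}\label{eq:aff}
u_k=\sum_{j\le k}K_{kj}x_j+f_k(b_0,\dots,b_k)
\end{equation}
with deterministic matrices $K_{kj}$ and arbitrary Borel functions $f_k$. These may be tuned to $N$, $\beta$, and $x_0$. The class contains all affine state feedback, and it has access to everything that Algorithm~\ref{alg} measures. Let $\pi^{\rm fr}\in\mathcal A_N$ be the frozen policy $u_k=\bar K_kx_k$, where $\bar K_k:=K_k(\lb)$.

\begin{theorem}[Best affine state feedback]\label{thm:aff}
Let Assumptions \ref{a1}--\ref{a3} hold and let $0<\beta<\beta_c$. Then
\begin{enumerate}
\item both $\inf_{\pi\in\mathcal A_N}W_N(\pi)$ and $W_N(\pi^{\rm fr})$ equal $\bar VN-\hat\kappa\log N+O(1)$
\item $\dot K(\lb)\ne0$, and hence $0<\hat\kappa<\kappa$
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof sketch.} Freezing the gain preserves $h$, $\dot h$, and $\sigma^2$ at $\lb$ and increases $\ddot h$. To improve on the frozen policy, a control must correlate with the product $(\mu_k-\lb)x_k$, which is almost orthogonal to every signal of the form \eqref{eq:aff}. Item 2 uses the matching condition. See Section~\ref{sec:proofs}.

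\medskip
Reoptimization thus saves $(\kappa-\hat\kappa)\log N+O(1)$ over the best affine state feedback. Proposition~\ref{prop:fi} shows that a logarithmic saving remains against a class containing every policy that is affine in past states and past disturbances.

\begin{proposition}[Gain scheduling is necessary]\label{prop:fi}
Let Assumptions \ref{a1}--\ref{a3} hold and let $0<\beta<\beta_c$. Every policy
\[
u_k=K_k^0x_k+f_k(x_0,\dots,x_{k-1},w_0,\dots,w_{k-1})
\]
with deterministic $K_k^0$ and Borel $f_k$ satisfies $W_N(\pi)\ge V_N^*+c\log N-C$.
\end{proposition}

\noindent\textbf{Proof sketch.} The correct response to the latest noise uses the random gain $K_k(\mu_{k-1})$, whose variance is of order $1/t_k$. See Section~\ref{sec:proofs}.

\section{Solution Regions}\label{sec:reg}

In \cite{mr} the linear region $\mathcal X_L(\alpha)$ is the ellipsoid $x_0'Y_0(\lambda_1)x_0\le\alpha$. With noise and a long horizon, the trace term in \eqref{eq:L} dominates the initial state. The role of $\mathcal X_{NL}$ is then played by $\beta<\beta_c$ and that of $\mathcal X_L$ by $\beta>\beta_c$. Proposition~\ref{prop:lin} treats the second region under a form of the nondegeneracy condition of \cite{mrb}.

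\begin{proposition}[Linear region]\label{prop:lin}
Let Assumptions \ref{a1}--\ref{a3} hold. Suppose that at $\lambda=\lambda_\infty$ the recursion \eqref{eq:ric} converges to a matrix $\Pi$ with $|G'\Pi G|=\lambda_\infty$ and with $F$ Schur stable. Then $\beta_c<\infty$. For $\beta>\beta_c$, both $V_N^*$ and the worst case cost of $u_k=K_k(\lambda_\infty)x_k$ equal
\[
(\Tr(\Pi\Sigma)+\beta\lambda_\infty)N+O(1)
\]
\end{proposition}

\noindent\textbf{Proof sketch.} The disturbance spends its surplus, with random signs, along a direction in which $D_k$ is almost singular. Adjusting the amplitude absorbs the budget fluctuations at bounded total cost. See Section~\ref{sec:proofs}.

\section{Numerical Example}\label{sec:ex}

Take $A=B=G=Q=R=P_f=\Sigma=1$. Then
\[
\lambda_\infty=2\qquad \Pi(\lambda)=\tfrac12+\sqrt{\tfrac54+\tfrac1{\lambda-1}}\qquad K=1-\Pi\qquad F=1-1/\Pi
\]
Hence $\beta_c=1/3$, and Proposition~\ref{prop:lin} applies for $\beta>1/3$. For $0<\beta<1/3$, put $s:=2\Pi(\lb)-1\in(\sqrt5,3)$. Then $\beta=(s^2-5)^2/(16s)$, and \eqref{eq:kappa} gives
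\[
\kappa=\frac{(s^2+1)(s^2-5)}{4(3s^2+5)}\qquad
\frac1{\hat\kappa}=\frac1\kappa+\frac{2(s+1)^2}{(3-s)(s^2+1)}
\]
\begin{center}
\begin{tabular}{cccccc}
\toprule
$s$&$\beta$&$\lb$&$\bar V$&$\kappa$&$\hat\kappa$\\
\midrule
2.50&0.039&4.200&1.914&0.095&0.058\\
2.80&0.180&2.408&2.334&0.220&0.048\\
2.98&0.316&2.031&2.631&0.303&0.006\\
\bottomrule
\end{tabular}
\end{center}
As $\beta\uparrow1/3$, we have $\kappa\to5/16$ and $\hat\kappa\to0$. Near the boundary between the regions, affine state feedback obtains almost none of the logarithmic term.

\section{Summary}\label{sec:sum}

Under Assumptions \ref{a1}--\ref{a3} and for $0<\beta<\beta_c$, the online scalar optimization of the SiDAR is optimal up to a constant. It improves on the best affine state feedback by $(\kappa-\hat\kappa)\log N+O(1)$. This saving is unbounded, but it is small compared with the total cost, so the result also quantifies how little a frozen multiplier loses. For $\beta>\beta_c$ and under the condition of Proposition~\ref{prop:lin}, no policy improves on linear feedback by more than a constant.

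We have not treated $\beta=\beta_c$ or controllers that cannot measure the budget. The constant in Proposition~\ref{prop:fi} is not claimed to be sharp.

\section{Appendix}

Throughout, $N$ is large. Let $\mathcal F_k$ be generated by $e_0,\dots,e_{k-1}$, and let $\E_k$ be the corresponding conditional expectation. Once both policies are fixed, $x_k$, $u_k$, and $w_k$ are $\mathcal F_k$ measurable. We use the following form of Burkholder's inequality \cite{burk}.

\begin{theorem}[Burkholder]\label{thm:burk}
For $p\ge2$, martingale differences $\xi_j$ satisfy $\|\sum_j\xi_j\|_p\le C_p(\sum_j\|\xi_j\|_p^2)^{1/2}$.
\end{theorem}

\begin{lemma}[Riccati identities]
For $\lambda\ge\lambda_{k+1}$,
\begin{gather}
RK_k=-B'\Pi_{k+1}F_k\qquad \lambda J_k=G'\Pi_{k+1}F_k\label{eq:stat}\\
\Pi_k=Q+K_k'RK_k-\lambda J_k'J_k+F_k'\Pi_{k+1}F_k\qquad Y_k=J_k'J_k+F_k'Y_{k+1}F_k\label{eq:Y}\\
\Pi_k-\Pi_{k+1}=F_{k+1}'(\Pi_{k+1}-\Pi_{k+2})F_k\qquad(k\le N-2)\label{eq:diff}
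\end{gather}
The derivative of the map $\Pi_{k+1}\mapsto\Pi_k$ is $E\mapsto F_k'EF_k$.
\end{lemma}

\begin{proof}
Equation \eqref{eq:stat} restates the definition of $(K_k,J_k)$ and gives the first identity in \eqref{eq:Y}. That expression is stationary in $(K_k,J_k)$, which gives both derivatives. By \eqref{eq:stat}, $A=(I+(BR^{-1}B'-GG'/\lambda)\Pi_{j+1})F_j$ for $j=k,k+1$. Substituting in $\Pi_k-\Pi_{k+1}=A'\Pi_{k+1}F_k-F_{k+1}'\Pi_{k+2}A$ gives \eqref{eq:diff}.
\end{proof}

The next lemma turns convergence at one multiplier into convergence nearby.

\begin{lemma}[Local convergence]\label{lem:loc}
Let $P_{t+1}(\lambda)=\mathcal T_t(P_t(\lambda),\lambda)$, where each $P_t$ is holomorphic near $\lambda_*$ and $P_t(\lambda_*)\to P_*$. Suppose that on a complex neighborhood of $(P_*,\lambda_*)$ the maps $\mathcal T_t$ are holomorphic for large $t$ and converge uniformly and geometrically to $\mathcal T$. Suppose also that $\partial_P\mathcal T(P_*,\lambda_*)$ has spectral radius below one. Then, on a disk about $\lambda_*$, the $P_t$ and their derivatives of any fixed order converge uniformly and geometrically, and the limit is holomorphic.
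\end{lemma}

\begin{proof}
In a suitable norm, $\mathcal T(\cdot,\lambda)$ is a uniform contraction on a closed ball about $P_*$ for $\lambda$ in a disk about $\lambda_*$. Since $\mathcal T(P_*,\lambda_*)=P_*$, after shrinking the disk the ball is invariant under $\mathcal T(\cdot,\lambda)$ and under $\mathcal T_t(\cdot,\lambda)$ for $t\ge t^\circ$. Increase $t^\circ$ until $P_{t^\circ}(\lambda_*)$ is interior to the ball. Shrink the disk again so that $P_0,\dots,P_{t^\circ}$ are holomorphic on it and $P_{t^\circ}(\lambda)$ lies in the ball. The later iterates stay in the ball and converge geometrically to the fixed point of $\mathcal T(\cdot,\lambda)$. Cauchy's estimates on a smaller disk give the derivatives.
\end{proof}

\subsection{Proofs of Main Results}\label{sec:proofs}

\begin{proof}[Proof of Proposition \ref{prop:ss}]
Without noise and from the origin, a stabilizing gain guarantees $V\le C\sum|w_k|^2$ on every horizon. For $\lambda>C$, backward induction gives $G'\Pi_{k+1}G\preceq CI$. Hence $\lambda_\infty\le C$.

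Fix $x_k=x$. The minimum of the noise free tail cost over control sequences has the form $|z+T\mathbf w|^2$, where $\mathbf w$ is the stacked disturbance. Here $|z|^2\le C|x|^2$ by stabilizability. For large $\lambda$ the stacked Lagrangian is strictly convex-concave, so all orders of optimization agree and
\begin{equation}\label{eq:pf}
x'\Pi_k(\lambda)x=z'(I-TT'/\lambda)^{-1}z=\sum_i\omega_i\frac{\lambda}{\lambda-\eta_i}
\end{equation}
with distinct $\eta_i\ge0$, $\omega_i>0$, and $\sum\omega_i=|z|^2$. As in \cite{mr}, we continue the identity analytically. Both sides are rational and the left side is finite on $(\lambda_\infty,\infty)$. Thus $\eta_i\le\lambda_\infty$, and \eqref{eq:pf} holds on that interval. Uniformly in the horizon,
\begin{equation}\label{eq:bds}
\Pi_k\preceq\frac{C\lambda}{\lambda-\lambda_\infty}I\qquad
0\preceq Y_k\preceq\frac{C}{(\lambda-\lambda_\infty)^2}I\qquad
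\ddot\Pi_k\succeq\frac2\lambda Y_k
\end{equation}

Fix $\lambda>\lambda_\infty$. The matrices $Z_k:=\Pi_k+\lambda Y_k$ lie between $cI$ and $CI$, and \eqref{eq:Y} gives $Z_k\succeq Q+F_k'Z_{k+1}F_k$. Hence $|F_{k+i-1}\cdots F_k|\le C\rho^i$, and $\Pi_k$ converges by \eqref{eq:diff}. Monotonicity in $\lambda$ gives $D_k\succeq(\lambda-\lambda_\infty)I$, so the limit of $M_k$ is nonsingular. Therefore $F_k\to F$ and $|F^i|\le C\rho^i$.

Lemma~\ref{lem:loc} now gives item 1, and \eqref{eq:bds} gives item 2. By item 2, $-\dot h$ decreases strictly wherever it is positive, which gives $\lb$. If $A$ is nonsingular, so is $F$, by the formula for $A$ in the proof of \eqref{eq:diff}. Then $J=G'\Pi F/\lambda\ne0$ and $-\dot h\ge\Tr(J'J\Sigma)>0$.
\end{proof}

Until the final proof, let $0<\beta<\beta_c$. The \emph{frozen system} is the closed loop under $\pi^{\rm fr}$. It has dynamics matrix $\hat A_k:=A+B\bar K_k$, weight $\hat Q_k:=Q+\bar K_k'R\bar K_k$, and no further control. Hats denote the quantities \eqref{eq:ric} for this system.

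\begin{lemma}[Frozen system]\label{lem:fr}
There is a compact interval $\mathcal I\subset(\lambda_\infty,\infty)$, centered at $\lb$, on which item 1 of Proposition~\ref{prop:ss} holds for the frozen system. For $\lambda\ge\min\mathcal I$, we have $\hat D_k\succeq cI$ and $|\hat F_k|\le C$, and $\hat\Pi_k$ is convex and nonincreasing. At $\lb$,
\[
\hat\Pi_k=\Pi_k\qquad\hat F_k=F_k\qquad\hat Y=Y\qquad\ddot{\hat h}=\ddot h+2\Tr(\dot K'H\dot KX)
\]
\end{lemma}

\begin{proof}
Write $\mathcal T(P,\lambda)$, $K(P,\lambda)$, and $H(P,\lambda)$ for the Riccati map, its gain, and the matrix $H$, formed with $P$ in place of $\Pi$. Maximizing \eqref{eq:sq} over $w$ shows that the Riccati map for a fixed gain $K^0$ is
\begin{equation}\label{eq:frmap}
\mathcal T(P,\lambda)+(K^0-K(P,\lambda))'H(P,\lambda)(K^0-K(P,\lambda))
\end{equation}
At $\lb$ the two recursions therefore agree, and their maps have the same derivative in $P$. Lemma~\ref{lem:loc} applies and gives $\mathcal I$, with $\hat D_k\succeq cI$ on $\mathcal I$ for all $k$. For $\lambda\ge\min\mathcal I$, the value $x'\hat\Pi_kx$ is a maximum of nonincreasing affine functions of $\lambda$. This gives convexity, monotonicity, and the bounds on $\hat D_k$ and $\hat F_k$.

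Put $s:=\lambda-\lb$ and $E:=\hat\Pi(\lambda)-\Pi(\lambda)=O(|s|)$. The limit of \eqref{eq:frmap} gives
\[
E-F'EF=s^2\dot K'H\dot K+O(|s||E|+|s|^3)
\]
Hence $E=s^2\sum_{i\ge0}(F^i)'\dot K'H\dot KF^i+O(|s|^3)$, which proves the last two identities.
\end{proof}

The next two lemmas apply to both systems. For the frozen system we drop the hats, minimize $L_k$ over $\lambda\ge\min\mathcal I$, and use the control $\bar K_kx_k$. Its multiplier $\mu_k$ does not affect the control, and $\kappa=\sigma^2/(2\ddot h)$ then stands for $\hat\kappa$. Shrink $\mathcal I$ and take an integer $t_*\ge2$ so that, for both systems:
\begin{itemize}
\item on $\mathcal I$, the convergence in Proposition~\ref{prop:ss} holds, $\ddot h\ge c$, and $D_k\succeq cI$
\item the matrices $F_k(\lambda)$ with $\lambda\in\mathcal I$ and $t_k\ge t_*$ have norm at most $\rho$ in one fixed induced norm
\end{itemize}

Run Algorithm~\ref{alg}, or the frozen system, against any disturbance policy. Define
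\begin{gather*}
d_k:=w_k-J_k(\mu_k)x_k\qquad y_k:=x_{k+1}-e_k\qquad \Delta:=\E\sum_kd_k'D_k(\mu_k)d_k\\
\zeta_k(\lambda):=2y_k'\Pi_{k+1}(\lambda)e_k+e_k'\Pi_{k+1}(\lambda)e_k-\Tr(\Pi_{k+1}(\lambda)\Sigma)\\
\xi_k:=\dot\zeta_k(\mu_k)\qquad\gamma_k:=L_{k+1}(\mu_k)-L_{k+1}(\mu_{k+1})\quad(k\le N-2)
\end{gather*}
The feasible intervals are nested, so $\gamma_k\ge0$. For fixed $N$ the gains and disturbances are bounded, so the states have all moments. Both $\zeta_k(\mu_k)$ and $\xi_k$ are martingale differences. By \eqref{eq:sq},
\begin{equation}\label{eq:step}
\ell(x_k,u_k)+L_{k+1}(\mu_k)=L_k(\mu_k)-d_k'D_k(\mu_k)d_k+\zeta_k(\mu_k)
\end{equation}
Differentiating \eqref{eq:sq} with $(x_k,u_k,w_k)$ fixed gives, for $\mu_k\in\mathcal I$,
\begin{equation}\label{eq:dstep}
\dot L_{k+1}(\mu_k)=\dot L_k(\mu_k)+a_k+\xi_k\qquad |a_k|\le C|d_k|(|d_k|+|x_k|)
\end{equation}
where $a_k$ is $\mathcal F_k$ measurable.

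Set $\ep:=1/20$ and $e_{-1}:=0$. Let $\tau$ be the first $k$ at which one of the following fails:
\begin{equation}\label{eq:tau}
t_k\ge t_*\qquad
\sum_{j\le k}d_j'D_j(\mu_j)d_j\le t_k^{2\ep}\qquad
|e_{k-1}|\le t_k^\ep\qquad
\Big|\sum_{j<k}\frac{\xi_j}{t_{j+1}}\Big|\le t_k^{-1/3}
\end{equation}
This is a stopping time with $\tau<N$. Define the martingale $S_k:=\sum_{j<\min(k,\tau)}\xi_j/t_{j+1}$ and the events $\mathcal G_k:=\{k<\tau,\ |e_k|\le t_{k+1}^\ep\}$.

\begin{lemma}[Multiplier tracking]\label{lem:track}
For a sufficiently large constant $t_*$, the following hold uniformly over disturbance policies.
\begin{enumerate}
\item $L_0(\mu_0)=\bar VN+O(1)$. For $k<\tau$, we have $\dot L_k(\mu_k)=0$ and
\[
|x_k|+|d_k|\le Ct_k^\ep\qquad|\mu_k-\lb|\le Ct_k^{-1/3}\qquad|\mu_k-\mu_{k-1}|\le Ct_k^{2\ep-1}\quad(k\ge1)
\]
\item If all $d_j=0$, then $\mu_k-\lb=-S_k/\ddot h+O(t_k^{-2/3})$ for $k<\tau$.
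\item For $p\ge2$ and $k<N$, $\|S_k\|_p\le C_pt_k^{\ep-1/2}$ and $\Prob(\tau\le k)\le C_pt_k^{-p}+\Delta t_k^{-2\ep}$.
\item $\displaystyle\E\sum_k\gamma_k\one_{\mathcal G_k}=\kappa\log N+\E\sum_{k<\tau}\frac{a_k^2}{2\ddot h\,t_k}+O(1+\sqrt\Delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Items 1 and 2.} Geometric convergence gives
\begin{equation}\label{eq:curv}
\ddot L_k(\lambda)=t_k\ddot h(\lambda)+O(1+|x_k|^2)\qquad\lambda\in\mathcal I
\end{equation}
It also gives $L_0(\lb)=\bar VN+O(1)$ and $\dot L_0(\lb)=O(1)$. Thus $\mu_0=\lb+O(1/N)$ and $L_0(\mu_0)=\bar VN+O(1)$.

Suppose that $\mathcal G_k$ occurs and that $\mu_0,\dots,\mu_k$ lie in the middle half of $\mathcal I$. The constants in this induction do not increase with $t_*$. By \eqref{eq:tau}, $|d_j|+|e_j|\le Ct_j^\ep$ for $j\le k$. Since $x_{j+1}=F_j(\mu_j)x_j+Gd_j+e_j$, we get for $j\le k+1$
\[
|x_j|\le C|x_0|+C\sum_{i<j}\rho^{j-i}t_i^\ep\le Ct_j^\ep
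\]
where we used $t_i\le(1+j-i)t_j$.

The minimizer $\mu_k$ is interior, so \eqref{eq:dstep} gives $\dot L_{k+1}(\mu_k)=a_k+\xi_k=O(t_k^{2\ep})$. For large $t_*$, \eqref{eq:curv} gives $\ddot L_{k+1}\ge ct_k$ on $\mathcal I$. Hence $\dot L_{k+1}$ has a zero in $\mathcal I$ within $Ct_k^{2\ep-1}$ of $\mu_k$. By convexity, this zero is $\mu_{k+1}$. Integrating \eqref{eq:curv} between the two multipliers yields
\begin{equation}\label{eq:inc}
\dot h(\mu_{k+1})-\dot h(\mu_k)=-\frac{a_k+\xi_k}{t_{k+1}}+O(t_k^{4\ep-2})
\end{equation}
By Cauchy--Schwarz and \eqref{eq:tau},
\[
\sum_{j\le k}\frac{|a_j|}{t_{j+1}}\le C\Big(\sum_{j\le k}|d_j|^2\Big)^{1/2}\Big(\sum_{j\le k}t_j^{2\ep-2}\Big)^{1/2}\le Ct_k^{2\ep-1/2}
\]
If also $k+1<\tau$, summing \eqref{eq:inc} and using the last condition in \eqref{eq:tau} gives $|\mu_{k+1}-\lb|\le Ct_{k+1}^{-1/3}$. Now fix $t_*$ so large that this places $\mu_{k+1}$ in the middle half of $\mathcal I$. The induction closes and proves item 1.

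If all $d_j=0$, the same sum gives $\dot h(\mu_k)-\dot h(\lb)=-S_k+O(t_k^{4\ep-1})$. Taylor's formula proves item 2.

\textbf{Item 3.} By item 1, $\|\one_{j<\tau}\xi_j\|_p\le C_pt_j^\ep$, so Theorem~\ref{thm:burk} gives the bound on $S_k$. By Markov's inequality, the probability that $\tau=j$ because of the last condition in \eqref{eq:tau} decays faster than every power of $t_j$. The same holds for the third condition, by Gaussian tails. Sum these bounds over $j\le k$. Failure of the second condition by stage $k$ has probability at most $\Delta t_k^{-2\ep}$. The first condition is absorbed in $C_p$.

\textbf{Item 4.} On $\mathcal G_k$, the curvature of $L_{k+1}$ between $\mu_k$ and $\mu_{k+1}$ is $t_k\ddot h(\lb)(1+O(t_k^{-1/3}))$. Hence
\[
\gamma_k=\frac{(a_k+\xi_k)^2}{2\ddot h\,t_k}+O(t_k^{4\ep-4/3})
\]
The error is summable, and so is the contribution to $\E_k(a_k+\xi_k)^2$ from $|e_k|>t_{k+1}^\ep$. Therefore
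\begin{equation}\label{eq:gsum}
\E\sum_k\gamma_k\one_{\mathcal G_k}=\E\sum_{k<\tau}\frac{a_k^2+\E_k\xi_k^2}{2\ddot h\,t_k}+O(1)
\end{equation}
With $Y_{k+1}$ evaluated at $\mu_k$,
\begin{equation}\label{eq:var}
\E_k\xi_k^2=4y_k'Y_{k+1}\Sigma Y_{k+1}y_k+2\Tr(Y_{k+1}\Sigma Y_{k+1}\Sigma)
\end{equation}
Let $\bar x_{k+1}=F\bar x_k+e_k$ with $\bar x_0=x_0$. Let $\phi_k$ be the right side of \eqref{eq:var} with $(Y,F\bar x_k)$ in place of $(Y_{k+1},y_k)$. Then $\E\phi_k=\sigma^2+O(\rho^k)$ and $\|\phi_k\|_2\le C$. Moreover,
\[
y_k-F\bar x_k=\sum_{j\le k}F^{k-j}\big[(F_j(\mu_j)-F)x_j+Gd_j\big]
\]
so item 1 gives, for $k<\tau$,
\[
|\E_k\xi_k^2-\phi_k|\le Ct_k^{2\ep-1/3}+Ct_k^\ep\sum_{j\le k}\rho^{k-j}|d_j|
\]
Divide by $t_k$ and sum over $k<\tau$. By Cauchy--Schwarz and Young's convolution inequality, the result is at most $C+C(\sum_{j<\tau}|d_j|^2)^{1/2}$. Its expectation is $O(1+\sqrt\Delta)$. By item 3,
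\[
\sum_{k<N}\frac{\E[\phi_k\one_{\tau\le k}]}{t_k}\le C\sum_{k<N}\frac{\Prob(\tau\le k)^{1/2}}{t_k}=O(1+\sqrt\Delta)
\]
Since $\sum_{k<N}\E\phi_k/t_k=\sigma^2\log N+O(1)$, item 4 follows from \eqref{eq:gsum}.
\end{proof}

The \emph{reference play} is the play from $\tx_0=0$ in which every $d_k=0$. Denote its states and controls by $\tx_k$ and $\tilde u_k$. It respects the budget. Indeed, if $b_k>0$, then \eqref{eq:Y} gives
\[
0\le\dot L_k(\mu_k)\le b_k-|J_k(\mu_k)\tx_k|^2
\]
and if $b_k=0$, then $w_k=0$. Its disturbance $w_k=J_k(\mu_k)\tx_k$ depends only on past noise, so it can be played against any controller. From here on, $\mu_k$, $L_k$, $S_k$, and $\tau$ refer to the reference play unless stated otherwise.

Let $(x_k,u_k)$ be the response of a control policy to this disturbance, starting from $x_0$. Put
\[
\delta x_k:=x_k-\tx_k\qquad\delta u_k:=u_k-\tilde u_k\qquad v_k:=u_k-\bar K_kx_k
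\]
For the original system set $g_k:=0$. For the frozen system set
\[
g_k:=\one_{k<\tau}\Gamma_k(\mu_k)\tx_k\qquad\Gamma_k(\lambda):=R\bar K_k+B'\hat\Pi_{k+1}(\lambda)\hat F_k(\lambda)
\]
By \eqref{eq:stat} and Lemma~\ref{lem:fr}, $\Gamma_k(\lb)=0$.

\begin{lemma}[Cost against the reference disturbance]\label{lem:low}
For every $p\ge2$ and $k<N$, $\E[(|\tx_\tau|^2+|\tx_k|^2)\one_{\tau\le k}]\le C_pt_k^{-p}$. Every control policy with $\E V<\infty$ satisfies
\begin{equation}\label{eq:low}
\begin{split}
\E V\ge{}&\bar VN-\kappa\log N-C\\
&+\E\sum_{k<\tau}\Big[\tfrac12\ell(\delta x_k,\delta u_k)+2v_k'g_k\Big]+\tfrac12\E\sum_{\tau\le k<N}\ell(x_k,u_k)
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Here $\Delta=0$ and $\tau\ge1$. Put $\Lambda:=L_\tau(\mu_{\tau-1})$. From $\dot L_{\tau-1}(\mu_{\tau-1})=0$ we get $b_\tau\le b_{\tau-1}\le Ct_\tau$. Thus $\Lambda\le C(t_\tau+|e_{\tau-1}|^2)$, and Lemma~\ref{lem:track} gives
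\[
\E[\Lambda\one_{\tau\le k}]\le C\sum_{j\le k}\big(t_j\Prob(\tau=j)+\Prob(\tau=j)^{1/2}\big)\le C_pt_k^{-p}
\]
In particular, $\E\Lambda\le C$. By \eqref{eq:step}, the conditional expected reference cost from stage $\tau$ onward is at most $\Lambda$. Since $Q\succ0$, the first claim follows.

Sum \eqref{eq:step} over $k<\tau$. Because $\{k+1<\tau\}\subseteq\mathcal G_k$ and $a_k=0$, Lemma~\ref{lem:track} gives
\begin{equation}\label{eq:ref}
\E\sum_{k<\tau}\ell(\tx_k,\tilde u_k)=L_0(\mu_0)-\E\sum_{k<\tau-1}\gamma_k-\E\Lambda\ge\bar VN-\kappa\log N-C
\end{equation}
Write $\ell(x_k,u_k)=\ell(\tx_k,\tilde u_k)+\ell(\delta x_k,\delta u_k)+2\chi_k$, where $\chi_k:=\delta x_k'Q\tx_k+\delta u_k'R\tilde u_k$. For $k<\tau$ we have
\begin{equation}\label{eq:cross}
\chi_k=\delta x_k'\Pi_k(\mu_k)\tx_k-\delta x_{k+1}'\Pi_{k+1}(\mu_k)(\tx_{k+1}-e_k)+v_k'g_k
\end{equation}
For the original system, this follows from \eqref{eq:ric}, \eqref{eq:stat}, and $\delta x_{k+1}=A\delta x_k+B\delta u_k$. For the frozen system, use $\hat\Pi_k=\hat Q_k+\hat A_k'\hat\Pi_{k+1}\hat F_k$, $\delta u_k=\bar K_k\delta x_k+v_k$, and $\delta x_{k+1}=\hat A_k\delta x_k+Bv_k$.

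The vector $\delta x_{k+1}$ is square integrable and $\mathcal F_k$ measurable, so the term containing $e_k$ has mean zero. Since $\tx_0=0$, the rest of $\sum_{k<\tau}(\chi_k-v_k'g_k)$ equals
\[
\sum_{1\le k<\tau}\delta x_k'\big(\Pi_k(\mu_k)-\Pi_k(\mu_{k-1})\big)\tx_k-\delta x_\tau'\Pi_\tau(\mu_{\tau-1})\tx_\tau
\]
Twice the $k$th summand is at least $-\frac12\delta x_k'Q\delta x_k-Ct_k^{6\ep-2}$. Twice the final term is at least $-\frac12x_\tau'Qx_\tau-C|\tx_\tau|^2$. Combining these bounds with \eqref{eq:ref} proves \eqref{eq:low}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Run Algorithm~\ref{alg} against any disturbance policy. Sum \eqref{eq:step} over all stages and use $L_N(\mu_{N-1})\ge x_N'P_fx_N$. Lemma~\ref{lem:track} gives
\[
\E V\le L_0(\mu_0)-\Delta-\E\sum_k\gamma_k\le\bar VN-\kappa\log N-\Delta+C(1+\sqrt\Delta)
\]
The last two terms are bounded above uniformly in $\Delta\ge0$. This proves the upper bound for $W_N(\pi^{\rm re})$. The matching lower bound for every policy is \eqref{eq:low} with $g_k=0$.
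\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:aff}]
The preceding upper bound, applied to the frozen system, gives $W_N(\pi^{\rm fr})\le\bar VN-\hat\kappa\log N+C$.

\textbf{Reduction to a correlation bound.} Play the reference disturbance of the frozen system against $\pi\in\mathcal A_N$, and assume $\E V<\infty$. We have both $|v_k|^2\le C\ell(\delta x_k,\delta u_k)$ and $|v_k|^2\le C\ell(x_k,u_k)$. So \eqref{eq:low} gives
\begin{equation}\label{eq:lowaff}
\E V\ge\bar VN-\hat\kappa\log N-C+\sum_{k<N}\E\big[c|v_k|^2+2v_k'g_k\big]
\end{equation}
By induction from \eqref{eq:aff} and $\delta x_{k+1}=\hat A_k\delta x_k+Bv_k$, the vector $v_k$ is a linear function of $\tx_0,\dots,\tx_k$ plus a function of the budgets. When all noise vectors change sign, $\tx_j$ and $g_k$ change sign, while $b_j$, $\mu_j$, and $\tau$ do not. The budget term is therefore orthogonal to the linear term and to $g_k$, and deleting it can only decrease the right side of \eqref{eq:lowaff}.

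It now suffices to prove that
\begin{equation}\label{eq:corr}
|\E[Ug_k]|\le Ct_k^{3\ep/2-2/3}\|U\|_2
\end{equation}
for every scalar linear function $U$ of $\tx_0,\dots,\tx_k$. Indeed, the $k$th term in \eqref{eq:lowaff} is then at least $-Ct_k^{3\ep-4/3}$, which is summable.

\textbf{The correlation bound.} Put $t:=t_k$. Since $\|g_k\|_2\le C$, we may assume that $t$ is large. Let $l:=\max(0,k-\lceil t^\ep\rceil)$, and write
\[
\tx_{j+1}=F\tx_j+e_j+r_j\qquad r_j:=(\hat F_j(\mu_j)-F)\tx_j
\]
Lemma~\ref{lem:track} on $\{j<\tau\}$, and Lemmas~\ref{lem:fr} and~\ref{lem:low} on its complement, give $\|r_j\|_2\le Ct_j^{\ep-1/3}$. There are deterministic vectors $\theta_j$ such that
\[
U=U_0+U_1+U_2\qquad U_1=\sum_{j=l}^{k-1}\theta_j'e_j\qquad U_2=\sum_{j=l}^{k-1}\theta_j'r_j
\]
with $U_0$ measurable with respect to $\mathcal F_l$. Since $\Sigma\succ0$,
\[
\|U_2\|_2\le Ct^{3\ep/2-1/3}\|U_1\|_2\le\tfrac12\|U_1\|_2
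\]
Also $\E[U_0U_1]=0$. Hence $\E[UU_1]\ge\frac12\|U_1\|_2^2$, and so $\|U_1\|_2\le2\|U\|_2$.

Define
\[
g^0:=\one_{l<\tau}\Gamma_k(\mu_l)\sum_{j=l}^{k-1}F^{k-1-j}e_j
\]
Then $\|g^0\|_2\le Ct^{-1/3}$. On $\{k<\tau\}$,
\[
g_k-g^0=\big(\Gamma_k(\mu_k)-\Gamma_k(\mu_l)\big)\tx_k+\Gamma_k(\mu_l)\Big(F^{k-l}\tx_l+\sum_{j=l}^{k-1}F^{k-1-j}r_j\Big)
\]
The first term is $O(t^{4\ep-1})$. The second is $O(t^{\ep-2/3})$, because either $\tx_l=0$ or $k-l\ge t^\ep$. The event $\{\tau\le k\}$ has probability $O(t^{-p})$ for every $p$. Thus $\|g_k-g^0\|_2\le Ct^{\ep-2/3}$.

It remains to pair $g^0$ with the three parts of $U$. We have $\E[U_0g^0]=0$ and $|\E[U_2g^0]|\le Ct^{3\ep/2-2/3}\|U_1\|_2$. Since $e_l,\dots,e_{k-1}$ are independent of $\mathcal F_l$,
\[
|\E[U_1g^0]|\le C\,\big|\E[\one_{l<\tau}\Gamma_k(\mu_l)]\big|\,\|U_1\|_2
\]
On $\{l<\tau\}$, item 2 of Lemma~\ref{lem:track} gives $\Gamma_k(\mu_l)=-\dot\Gamma_k(\lb)S_l/\ddot{\hat h}+O(t^{-2/3})$. Since $\E S_l=0$, item 3 gives $\E[\one_{l<\tau}S_l]=O(t^{-p})$. Hence $|\E[U_1g^0]|\le Ct^{-2/3}\|U_1\|_2$. This proves \eqref{eq:corr} and item 1.

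\textbf{Strict inequality.} Suppose that $\dot K(\lb)=0$. Differentiating the limit of \eqref{eq:stat} gives $B'(\Pi\dot F-YF)=0$. Assumption~\ref{a2} then gives $G'(\Pi\dot F-YF)=0$. By the second identity in \eqref{eq:stat},
\[
\dot J=-J/\lb\qquad\dot F=-GJ/\lb\qquad G'YF=-G'\Pi GJ/\lb
\]
The equation $Y=J'J+F'YF$ gives $\beta=\Tr(J'JX)$. Its derivative gives
\[
\ddot h=-2\Tr\big((\dot J'J+\dot F'YF)X\big)=\frac{2\beta}{\lb}-\frac2{\lb^2}\Tr(J'G'\Pi GJX)
\]
Proposition~\ref{prop:ss} states that $\ddot h\ge2\beta/\lb$. Since $\Pi,X\succ0$, this forces $GJ=0$. Then $\lb J'J=J'G'\Pi F=0$, so $\beta=0$, a contradiction. Thus $\dot K\ne0$, and $H,X\succ0$ give $\hat\kappa<\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fi}]
Use the reference disturbance of the original system and assume $\E V<\infty$. For $1\le k\le\tau$, put $\psi_k:=u_k-K_k(\mu_{k-1})\tx_k$. Then $|\psi_k|^2\le2|\delta u_k|^2+Ct_k^{6\ep-2}$ for $k<\tau$, and $|\psi_\tau|^2\le2|u_\tau|^2+C|\tx_\tau|^2$. Lemma~\ref{lem:low} and Theorem~\ref{thm:main} give
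\[
\E V\ge V_N^*-C+c\sum_l\E\big[\one_{l<\tau}|\psi_{l+1}|^2\big]
\]
The vector $\psi_{l+1}$ equals $(K^0_{l+1}-K_{l+1}(\mu_l))e_l$ plus an $\mathcal F_l$ measurable vector. Hence, on $\{l<\tau\}$,
\[
\E_l|\psi_{l+1}|^2\ge c\,|K^0_{l+1}-K_{l+1}(\mu_l)|^2\qquad
K_{l+1}(\mu_l)=K-\dot KS_l/\ddot h+O(t_l^{-2/3})
\]
Consider an entry in which $\dot K$ is nonzero. For $t_l$ above a fixed constant, item 3 of Lemma~\ref{lem:track} and $\E S_l=0$ give
\[
\E\big[\one_{l<\tau}|\psi_{l+1}|^2\big]\ge c\inf_{s\in\mathbb R}\E\big[\one_{l<\tau}(S_l-s)^2\big]-Ct_l^{-4/3}\ge c\,\E S_l^2-Ct_l^{-4/3}
\]
For such $l$, \eqref{eq:var} and $Y\ne0$ give $\E S_l^2\ge c\sum_{j<l}t_j^{-2}$. This is at least $c/t_l$ when $l\ge N/2$. Summing over these $l$ proves the result.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lin}]
Evaluate everything at $\lambda_\infty$. The limit of $M_k$ is nonsingular by the first fact quoted from \cite{mr}. Lemma~\ref{lem:loc} therefore applies, and $\beta_c=\Tr(Y\Sigma)<\infty$. Summing \eqref{eq:step} with every $\mu_k$ replaced by $\lambda_\infty$ shows that the stated linear policy has cost at most
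\[
L_0(\lambda_\infty)=(\Tr(\Pi\Sigma)+\beta\lambda_\infty)N+O(1)
\]

For the lower bound, modify the reference play to $\tx_0=0$, $\tilde u_k=K_k\tx_k$, and $w_k=J_k\tx_k+d_k$. Put $s_k:=\dot L_k/t_k$, so that $s_0=\beta-\beta_c+O(1/N)$. Choose $d_k$ along an eigenvector for the smallest eigenvalue of $D_k$, with an independent fair sign, and with its length fixed by
\[
d_k'(I+G'Y_{k+1}G)d_k=s_k
\]
That eigenvalue is $O(\rho^{t_k})$. A randomized disturbance is a mixture of deterministic policies, so it gives a valid lower bound. Include the past signs in $\mathcal F_k$. By \eqref{eq:Y},
\[
s_{k+1}=s_k+\frac{\xi_k-2d_k'(J_k+G'Y_{k+1}F_k)\tx_k}{t_{k+1}}
\]
and the increment is a martingale difference.

Let $\tau$ be the first $k$ at which $t_k<t_*$, $|e_{k-1}|>t_k^\ep$, or $|s_k-s_0|>t_k^{-1/3}$. Play $w_k=0$ from $\tau$ onward. For large $t_*$ and $k<\tau$,
\[
c\le s_k\le C\qquad|d_k|\le C\qquad|\tx_k|\le Ct_k^\ep\qquad ct_k\le b_k\le Ct_k
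\]
Hence $d_k$ is well defined and $|w_k|^2\le Ct_k^{2\ep}\le b_k$. As in item 3 of Lemma~\ref{lem:track}, Theorem~\ref{thm:burk} gives $\Prob(\tau\le k)\le C_pt_k^{-p}$. As in Lemma~\ref{lem:low}, it follows that $\E L_\tau+\E|\tx_\tau|^2\le C$. Since $\sum_{k<\tau}d_k'D_kd_k\le C$, equation \eqref{eq:step} gives
\[
\E\sum_{k<\tau}\ell(\tx_k,\tilde u_k)\ge(\Tr(\Pi\Sigma)+\beta\lambda_\infty)N-C
\]
For any controller with finite cost, \eqref{eq:cross} holds with $g_k=0$ and with $e_k+Gd_k$ in place of $e_k$. This vector has conditional mean zero, because $u_k$ is chosen before the current sign. The multiplier is constant, so the cross terms telescope in expectation to $-\E[\delta x_\tau'\Pi_\tau\tx_\tau]$. Twice this term is at least $-\E[x_\tau'Qx_\tau]-C$, and the cost at stage $\tau$ absorbs the first part. The lower bound follows.
\end{proof}

\end{document}
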